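# Distortion Is an Exponent: Matching the Best Representable Policy in Any Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a reinforcement learning agent needs to match the best policy it can represent, given a single stream of experience in an arbitrary history-dependent environment. Known regret bounds that are polynomial in the size of the agent's state contain a term linear in time, proportional to the distortion of that state. We show that this permanent loss can be exchanged for learning time, and we determine the rate of exchange. For any policy class and any $k$, our agent loses $\Delta/k$ per period, plus a term that grows as $\sqrt{C_kT}$ over $T$ periods. Here $\Delta$ is the distortion of the reference policy's value function and $C_k$ is the $k$-step Shtarkov sum of the class. Lower bounds show that this trade-off is optimal for every finite class of deterministic contextual policies and for the class of all agent-state policies. With $S$ states, $A$ actions and $\Delta\le\min\{1,S\epsilon\}$, coming within $\epsilon$ of the best agent-state policy takes $A^{\Delta/\epsilon}$ steps, up to polynomial factors. For fixed $S$ and $A$, the minimax regret is $T^{(d+2)/(d+4)}$ up to logarithms, where $d=S(A-1)$. No bound depends on the complexity of the environment.

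## 1. Introduction

An agent in a large world must summarize its history by a small state. Dong, Van Roy and Zhou (2022) showed that guarantees survive this compression. In every environment, the regret of their optimistic Q-learning agent is at most a term of order $T^{4/5}$ plus $3\overline\Delta T$, where $\overline\Delta$ measures how poorly the state predicts optimal action values.

The second term never goes away. It is charged even against policies that the agent can represent, and it makes the bound vacuous once $\overline\Delta\ge1/3$.

Those authors set the goal of competing with the best policy that acts on the agent's state. They also asked how far ahead an agent should plan with a given amount of experience, and they named the fixed state update function as a limitation. This paper determines what it costs to meet their goal with no permanent loss. The answer gives the right planning horizon, and it covers policies whose update function must be learned.

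### 1.1 Environments and Agent States

We use the formulation of Dong et al. The action set $\mathcal A$ and observation set $\mathcal O$ are finite, with $A=|\mathcal A|\ge2$. At history $H_t=(A_0,O_1,\dots,A_{t-1},O_t)$, the agent chooses $A_t$ and the environment draws $O_{t+1}\sim\rho(\cdot|H_t,A_t)$. The function $\rho$ is unknown and arbitrary. The reward $R_{t+1}\in[0,1]$ is a known function of $H_{t+1}$.

The agent maintains an *aleatoric state* $S_{t+1}=f(S_t,A_t,O_{t+1})$ in a set $\mathcal S$ of size $S$. We write $\phi(h)$ for the state produced by history $h$. The process $S_t$ need not be Markov.

### 1.2 Policies and Performance

A policy maps histories to action distributions. Let $\lambda_\pi(h,n)$ be the expected average reward of $\pi$ over $n$ steps from $h$, and let $\lambda_\pi=\liminf_n\lambda_\pi(H_0,n)$. The *averaging time* $\tau_\pi$ is the least number such that $|\lambda_\pi(h,n)-\lambda_\pi|\le\tau_\pi/n$ for all $h$ and $n\ge1$. Regret is
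$$\mathrm{Regret}_\pi(T)=\mathbb E\sum_{t=0}^{T-1}(\lambda_\pi-R_{t+1}).$$

The agent is given a reference class $\Pi$. The leading example is the class $\tilde{\mathcal P}$ of possibly randomized policies that depend on history only through $S_t$. Randomization matters when the state is not Markov (Singh et al., 1994). We require a finite averaging time only of the one policy against which regret is measured.

### 1.3 An Agent That Bootstraps Every $k$ Steps

Our agent acts in blocks of at most $k$ steps and keeps a table $V$ over aleatoric states. Before each block, hypotheses bid for control. Each hypothesis consists of a policy and a guess at its value function. One of the high bidders acts, and all high bidders are scored by importance sampling, using the block's reward plus the value of $V$ at its end.

The state's prediction error is therefore incurred once per block. The price is the variance of importance sampling over $k$ steps.

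### 1.4 Example: A Combination Lock

Let the state count time modulo $k$. At the end of each cycle, the environment pays an expected reward of $\Delta$ if the cycle's actions spell a password. The policy that enters the password lies in $\tilde{\mathcal P}$ and earns $\Delta/k$ per period.

The state does not record whether the current attempt is correct so far, so it mispredicts this policy's value by up to $\Delta$. No agent can avoid losing about $\Delta/k$ per period for the first $A^k$ steps. We will show that, up to polynomial factors in time, no environment is worse.

## 2. Contributions and Related Literature

### 2.1 Framing of Learning Objectives

**Distortion.** For a function $F$ of history, let $\operatorname{osc}(F)=\sup\{F(h)-F(h'):\phi(h)=\phi(h')\}$. With $V_\pi^\gamma$ denoting discounted value, define
$$\Delta_\pi=\liminf_{\gamma\uparrow1}\operatorname{osc}(V_\pi^\gamma).$$
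Lemma 1 shows that $\Delta_\pi\le2\tau_\pi$ for every state representation, so finiteness of $\Delta_\pi$ is not an extra assumption.

Dong et al. instead use $\Delta^Q_\sigma=\max_a\operatorname{osc}(Q_*^{1-1/\sigma}(\cdot,a))$, and their $\overline\Delta$ is its supremum over horizons $\sigma\ge\tau_\pi$. That quantity concerns an optimal policy of unrestricted complexity, whereas ours concerns the reference policy. Our agent has a guarantee for each.

**Shtarkov sums.** An *observation tree* assigns an observation to each nonempty action sequence of length at most $k$. Started from a history $h$, it turns each $a\in\mathcal A^k$ into a trajectory $\omega(a)$. Let $p_\pi(\omega)$ be the product of the probabilities that $\pi$ gives to the actions in $\omega$, and define
$$C_k=\sup_{h,\ \mathrm{tree}}\ \sum_{a\in\mathcal A^k}\ \sup_{\pi\in\Pi}p_\pi(\omega(a)).$$
This is the contextual form (Liu et al., 2024) of the sum that Shtarkov (1987) introduced for universal coding. It is nondecreasing in $k$, and $1\le C_k\le\min\{A^k,|\Pi|\}$. For deterministic policies, it counts the action sequences that the class can produce along a tree.

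**Minimax regret.** Fix the interface, $\phi$, $\Pi$, $\tau\ge1$ and $\Delta\in(0,2\tau]$. Let $\mathfrak R(T)$ be the infimum over agents of the supremum of $\mathrm{Regret}_\pi(T)$ over environments and policies $\pi\in\Pi$ with $\tau_\pi\le\tau$ and $\Delta_\pi\le\Delta$. The *learning time* $T_\epsilon$ is the least $T_0$ such that $\mathfrak R(T)\le\epsilon T$ for all $T\ge T_0$.

### 2.2 Agent Design

Our weights are a variant of Exp4 (Auer et al., 2002), with an estimator related to implicit exploration (Neu, 2015). Bounding the variance by a sum of maximal probabilities is due to McMahan and Streeter (2009); see also Eldowa et al. (2024).

Pairing an adversarial bandit with a value table is the idea of V-learning (see Tian et al., 2021), and our tractable variant uses stages as in Mao et al. (2022). Liu et al. (2026) obtain square-root regret in episodic games with a hidden opponent by keeping global weights on candidate value tables and favoring optimistic candidates locally. Our auction uses the same principle. It replaces their minimax program by an explicit quantile and needs no episodes. Appel and Kosoy (2025) obtain square-root regret in a related robust model.

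Bidding for control goes back to Holland (1985) and Baum (1999). It has long been observed that longer backups reduce the effect of a poor representation (Tsitsiklis and Van Roy, 1997; Loch and Singh, 1998).

### 2.3 Performance Analysis

Theorem 3 bounds regret for every class, and the lower bounds match it as follows.

| Reference class | Result | Up to |
|---|---|---|
| Finite, deterministic, contextual | $T_\epsilon\approx C_{\Theta(\Delta/\epsilon)}/\epsilon^2$ | a polynomial in $S,\tau,\log\lvert\Pi\rvert,\log(1/\epsilon)$ |
| $\tilde{\mathcal P}$, with $\Delta\le\min\{1,S\epsilon\}$ | $T_\epsilon\approx A^{\Delta/\epsilon}$ | a polynomial in $S,A,\tau,1/\epsilon$ |
| $\tilde{\mathcal P}$, with $S,A,\tau,\Delta$ fixed | $\mathfrak R(T)\approx T^{(d+2)/(d+4)}$ | logarithms |

Sublinear regret alone can be obtained by older methods. One can treat policies as arms and hold each for a long time (de Farias and Megiddo, 2006; Arora et al., 2012; Azar et al., 2013). The cost is polynomial in the number of policies, hence exponential in $S$. One can also use importance sampling over windows of length $\tau/\epsilon$, as in Kearns et al. (1999), at a cost exponential in $\tau/\epsilon$. Neither method benefits from a state that predicts value well.

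Our upper bound replaces the averaging time in that exponent by the distortion. It is polynomial in $S$, $A$, $\tau$ and $1/\epsilon$ whenever $\epsilon$ is a fixed fraction of $\Delta$, however small.

The lower bounds build on combination locks (Krishnamurthy et al., 2016) and the usual change of measure for bandits. Related complexity measures for episodic problems appear in Mou et al. (2020) and Jia et al. (2023).

### 2.4 Qualitative Insights

Balancing $\Delta T/k$ against $\sqrt{C_kT}$ shows that $T$ steps of experience support a horizon $k$ with
$$k^2C_k\approx\Delta^2T.$$
Dong et al. conjectured a cubic relation between horizon and time, with a corresponding $T^{2/3}$ term in the regret. For bounds with no linear term, the relation depends on the policy class. For $\tilde{\mathcal P}$, time grows as $k^{2+d/2}$, which is cubic exactly when $d=2$.

The state used for acting can be learned at a cost logarithmic in the number of candidate update functions. This is impossible for the state used to predict value. In the lock, one of $A^k$ candidate update functions, each with $2k$ states, has zero distortion, yet learning still takes $A^k$ steps.

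## 3. Value Functions

The analysis needs only a one-sided Bellman inequality. Fix $\tau\ge1$. Call $\pi$ **$(\lambda,\Delta)$-certified** if some function $b$ from histories to $[0,2\tau]$ has $\operatorname{osc}(b)\le\Delta$ and
$$b(h)+\lambda\le\mathbb E_\pi[R_{t+1}+b(H_{t+1})\mid H_t=h]\quad\text{for all }h.\tag{1}$$

**Lemma 1.** *If $\tau_\pi\le\tau$, then $\Delta_\pi\le2\tau_\pi$ and $\pi$ is $(\lambda_\pi,\Delta_\pi)$-certified.*

**Lemma 2.** *Let $1\le\sigma\le2\tau$, and let $\pi'$ be any policy with finite averaging time. Some deterministic $\pi\in\tilde{\mathcal P}$ is $(\lambda_{\pi'}-\tau_{\pi'}/\sigma-\Delta^Q_\sigma,\ 0)$-certified.*

All proofs are in the appendices. The letter $c$ denotes absolute constants.

## 4. Agent Design and Performance Analysis

### 4.1 A Fixed Horizon

The inputs are a duration $T\ge3$, an integer $k\in[1,T]$, a number $\tau\in[1,T]$ and a bound $C\ge C_k$.

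Let $\Pi_T\subseteq\Pi$ be a smallest set such that each policy in $\Pi$ has a counterpart in $\Pi_T$ within total variation distance $1/(6T^3)$ at every history. We assume that $\Pi_T$ is finite. A *hypothesis* is a pair $\theta=(\pi,v)$, where $\pi\in\Pi_T$ and $v:\mathcal S\to[0,2\tau]$ takes values in multiples of $1/T$. Let $\Theta$ be the set of hypotheses, write $p_\theta$ for $p_\pi$, and put
$$L=\log|\Pi_T|+4S\log(2T),\qquad B=9\tau\sqrt{k\log(4T)},\qquad\alpha=\frac1{2S},$$
$$\eta=\min\Big\{\frac1{72BC},\ \frac1B\sqrt{\frac{SLk}{CT}}\Big\},\qquad D=\Big\lceil\frac{11SL}\eta+\frac{144\eta B^2CT}k\Big\rceil.$$

The first routine pursues a target reward rate $g\in[0,1]$. Its *deficit* is the sum of $g-R_{t+1}$ since it started.

**Algorithm 1: `auction(g)`.** Set $V\equiv0$ and let $w$ be uniform on $\Theta$. Repeat the following block.

1. Let $s$ be the current state. Each $\theta=(\pi,v)$ bids $c_\theta=v(s)-\max_x\big(v(x)-V(x)\big)$.
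2. The *price* $y$ is the largest bid such that the bids at least $y$ have total weight at least $\alpha$. Set $q_\theta=1$ if $c_\theta>y$ and $q_\theta=0$ if $c_\theta<y$. Give ties a common value in $(0,1]$ so that $\sum_\theta w_\theta q_\theta=\alpha$.
3. Draw a hypothesis from $\nu_\theta=w_\theta q_\theta/\alpha$ and follow its policy for $k$ steps. Stop sooner if the block's running sum $G$ of $R_{t+1}-g$ falls below $-B$. Let $\omega$ be the trajectory and $s'$ its final state.
4. Set $Y=\min\{G,B\}+\min\{V(s')-y,\ 6\tau\}$.
5. With $I_\theta=p_\theta(\omega)/\sum_{\theta'}\nu_{\theta'}p_{\theta'}(\omega)$, update and then renormalize the weights:
$$w_\theta\leftarrow w_\theta\,\frac{\exp(2\eta Bq_\theta)}{1+\eta q_\theta I_\theta(2B-Y)}.\tag2$$
6. Set $V(s)\leftarrow y$.

To bid, a hypothesis shifts its value function until it just fits under $V$. If the price falls below a correct hypothesis's bid, the table becomes too pessimistic by the difference. In the same block, that hypothesis expects a score at least as large as the difference. Its weight cannot exceed one, which limits the total pessimism.

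The second routine finds a good target.

**Algorithm 2: `search`.** Set $U=1$ and $j=0$. Repeat the following trial.

1. Start a fresh copy of Algorithm 1 with $g=\max\{U-2^{-j},0\}$.
2. If its deficit exceeds $D$, the trial *fails* at once. Set $U\leftarrow U-2^{-j}$ and then $j\leftarrow j-1$.
3. If it runs for $2^jD$ steps without failing, the trial *succeeds*. Set $j\leftarrow j+1$.

The following is our main upper bound.

**Theorem 3.** *Suppose that some $\pi\in\Pi$ is $(\lambda,\Delta)$-certified. From any starting history and for every $n\le T$, Algorithm 2 satisfies*
$$\mathbb E\sum_{t=0}^{n-1}(\lambda-R_{t+1})\le\frac{\Delta n}k+\Gamma,\qquad\Gamma=c\,\tau\log^{3/2}(T)\Big(\sqrt{SLCT}+SLC\sqrt k\Big).$$
*In particular, $\mathrm{Regret}_\pi(T)\le\Delta_\pi T/k+\Gamma$ for every $\pi\in\Pi$ with $\tau_\pi\le\tau$.*

For $\tilde{\mathcal P}$, rounding probabilities gives $\log|\Pi_T|\le SA\log(7AT^3)$. Next consider all $m$-state controllers, whose update function and action probabilities are both unknown. For this class,
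$$\log|\Pi_T|\le mA|\mathcal O|\log m+mA\log(7AT^3).$$
Since $C_k\le A^k$, learning the update function costs only a polynomial factor.

If $\Pi$ contains the deterministic members of $\tilde{\mathcal P}$, Lemma 2 gives the same agent a guarantee of the earlier kind. For every policy $\pi'$, representable or not, and every $\sigma\in[1,2\tau]$,
$$\mathrm{Regret}_{\pi'}(T)\le(\Delta^Q_\sigma+\tau_{\pi'}/\sigma)T+\Gamma.$$

### 4.2 Growing the Horizon

The agent need not know $T$, $\tau_\pi$ or $\Delta_\pi$. Fix $\beta\in(0,1/8]$. Let $\kappa(t)$ be the largest integer $k$ with $k^2C_k\le t^{1-4\beta}$, or $1$ if there is none. Run Algorithm 2 in epochs of length $t=4,8,16,\dots$, with duration $t$, $k=\kappa(t)$, $\tau=t^\beta$ and $C=C_k$.

**Corollary 4.** *For every $\pi\in\Pi$ and $T\ge4$, with $L$ evaluated at duration $2T$,*
$$\mathrm{Regret}_\pi(T)\le c\Big(\Delta_\pi+\frac{SL\log^{3/2}T}{T^\beta}\Big)\frac T{\kappa(T)}+2\tau_\pi^{1/\beta}+2A^2.$$

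We always have $\kappa(T)\ge\lfloor\frac16\log_AT\rfloor$. For the classes above, one agent therefore has sublinear regret in every environment against every member with finite averaging time.

### 4.3 A Tractable Variant

Algorithm 1 enumerates hypotheses. For $\tilde{\mathcal P}$, the coefficient $1/k$ is also attainable with polynomial computation for each fixed $k$.

A *plan* maps each sequence of at most $k$ states to an action. Within a block, it acts on the states seen so far in that block. The parameters $B,\eta,m,\Lambda,D$ for this variant are given in Appendix A.7.

**Algorithm 3: `staged(g)`.** Set $V\equiv2\tau$, and give each state its own uniform weights over plans. Repeat the following block.

1. Draw a plan from the weights of the current state $s$. Follow it for exactly $k$ steps, ending in $s'$.
2. Apply (2) to the weights of $s$, with $q\equiv1$, $\nu=w$ and $Y=G+V(s')$.
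3. Every $m$ blocks started at $s$ form a *stage*. When a stage ends, reset the weights of $s$ and, summing over the stage, set
$$V(s)\leftarrow\min\Big\{V(s),\ \max\big\{0,\ (\Lambda+\textstyle\sum Y)/m\big\}\Big\}.$$

**Theorem 5.** *With Algorithm 3 in place of Algorithm 1, the agent stores $O(k(SA)^k)$ numbers and uses that many arithmetic operations per block. For every $\pi\in\tilde{\mathcal P}$ with $\tau_\pi\le\tau$,*
$$\mathrm{Regret}_\pi(T)\le\Delta_\pi T/k+c\,k(k+\tau)(SA)^kT^{2/3}\log^2T.$$

### 4.4 Matching Lower Bounds

Take $\mathcal O=\mathcal X\times\{0,1\}$. The bit is the reward, and the first component is the next *context*. The initial context is fixed. A class is *contextual* if its policies depend only on the current context. The map $\phi$ is arbitrary, except that in statements about $\tilde{\mathcal P}$ the aleatoric state is the context.

A *context tree* assigns a context to each action sequence of length less than $k$. A **$(k,M)$-code** consists of such a tree, policies $\pi_1,\dots,\pi_M\in\Pi$ and disjoint sets $F_1,\dots,F_M\subseteq\mathcal A^k$. We require that $\pi_i$, run along the tree, produces a sequence in $F_i$ with probability at least $3/4$.

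**Theorem 6.** *If a contextual class has a $(k,M)$-code with $M\ge2$, then*
$$\mathfrak R(T)\ge\tfrac1{128}\min\{T,\ \Delta T/k,\ \sqrt{MT}\}.$$

The lock gives a sharp coefficient.

**Theorem 7.** *Let $\Pi=\tilde{\mathcal P}$, $\tau\ge2$, $\Delta\le1$ and $2\le k\le S$. If $T\le A^k$, then $\mathfrak R(T)\ge\Delta T/(k+2)$.*

Combining these with Theorem 3 yields the three results of Section 2.3.

**Corollary 8.** *Let $\Pi$ be any finite class of at least two deterministic contextual policies, and let $\epsilon\le\min\{1,\Delta\}/256$. Then*
$$\frac{C_{\lfloor\Delta/(256\epsilon)\rfloor}}{(128\epsilon)^2}\le T_\epsilon\le\mathrm{poly}\big(S,\tau,\log|\Pi|,\log\tfrac1\epsilon\big)\,\frac{C_{\lceil2\Delta/\epsilon\rceil}}{\epsilon^2}.$$

**Corollary 9.** *Let $\Pi=\tilde{\mathcal P}$, $\tau\ge2$, $\Delta\le1$ and $5\le\Delta/\epsilon\le S$. Then*
$$A^{\Delta/\epsilon-3}\le T_\epsilon\le A^{\Delta/\epsilon}\,\mathrm{poly}(S,A,\tau,1/\epsilon).$$

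**Corollary 10.** *Let $\Pi=\tilde{\mathcal P}$, fix $S,A,\tau,\Delta$, and put $d=S(A-1)$. As $T\to\infty$, $\mathfrak R(T)$ is $\Omega(T^{(d+2)/(d+4)})$ and $O(T^{(d+2)/(d+4)}\log^2T)$.*

## 5. Closing Remarks

A state that mispredicts value need not cause a permanent loss relative to the policies that the agent can represent. To come within $\epsilon$, the agent must compare policies over about $\Delta/\epsilon$ consecutive steps, and the learning time is governed by how many behaviors the class can exhibit over that span.

Three gaps remain. The polynomial factors in $S$ and $\tau$ are not shown to be optimal. The lower bounds match $C_k$ for deterministic contextual classes and for $\tilde{\mathcal P}$, but other randomized classes may need a finer measure. Finally, the statistically optimal agent is not computationally efficient, and the tractable one pays $(SA)^kT^{2/3}$ in place of $\sqrt{A^kT}$.

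## Appendix A. Proofs of the Upper Bounds

### A.1 Proofs of Lemmas 1 and 2

Let $b_\gamma=V_\pi^\gamma-\lambda_\pi/(1-\gamma)+\tau_\pi$. As in Dong et al., summation by parts gives
$$b_\gamma(h)-\tau_\pi=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\,n\big(\lambda_\pi(h,n)-\lambda_\pi\big).$$
Hence $0\le b_\gamma\le2\tau_\pi$, and so $\Delta_\pi\le2\tau_\pi$. The Bellman equation reads
$$b_\gamma(h)+\lambda_\pi=\mathbb E_\pi[R+\gamma b_\gamma(H')\mid h]+(1-\gamma)\tau_\pi.$$
Choose a sequence $\gamma\uparrow1$ that attains the lower limit defining $\Delta_\pi$. There are countably many histories, so a subsequence of $b_\gamma$ converges pointwise. The limit $b$ has $\operatorname{osc}(b)\le\Delta_\pi$ and satisfies (1) with equality. This proves Lemma 1.

For Lemma 2, let $\gamma=1-1/\sigma$ and $u(s)=\max_a\inf_{h:\phi(h)=s}Q_*^\gamma(h,a)\in[0,\sigma]$. Let $\pi(s)$ be a maximizing action. We have $V_*^\gamma\le u\circ\phi+\Delta_\sigma^Q$. The first display, applied to $\pi'$, gives $V_*^\gamma\ge\sigma\lambda_{\pi'}-\tau_{\pi'}$. Therefore
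$$u(\phi(h))\le\mathbb E_\pi\Big[R+V_*^\gamma(H')-\frac{V_*^\gamma(H')}\sigma\,\Big|\,h\Big]\le\mathbb E_\pi[R+u(\phi(H'))\mid h]+\Delta^Q_\sigma-\lambda_{\pi'}+\frac{\tau_{\pi'}}\sigma.$$
Take $b=u\circ\phi$. ∎

### A.2 A Correct Hypothesis

In proving Theorem 3, we may assume $\Delta\le2\tau$. Put $\lambda^\circ=\lambda-\Delta/k-3/T$. If $\lambda^\circ<0$, the theorem is immediate. Otherwise $\lambda^\circ\in[0,1]$, since (1) and the boundedness of $b$ force $\lambda\le1$. Write $\tilde G=\min\{G,B\}$.

**Lemma 11.** *There is $\theta^*=(\pi^*,v)\in\Theta$ such that, for every $g\in[0,\lambda^\circ]$, a block run with $\pi^*$ from any history $h$ satisfies*
$$\mathbb E\big[\tilde G+v(s')-v(\phi(h))\big]\ge0.$$

**Proof.** Let $b$ certify $\pi$. Let $v(s)$ be $\inf_{h:\phi(h)=s}b(h)$ rounded down to a multiple of $1/T$, or $0$ if no history has state $s$. Then
$$0\le b-v\circ\phi\le\Delta+1/T.$$

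Run $\pi$ for $k$ steps from $h$, continuing even if the block stops early, and index time from the start of the block. Let $M_j$ be the martingale with increments $R_i+b(H_i)-\mathbb E[R_i+b(H_i)|H_{i-1}]$. By (1),
$$\sum_{i\le j}(R_i-\lambda)\ge M_j+b(h)-b(H_j).\tag3$$
Given the past, each increment lies in an interval of length at most $3\tau$. Let $\mathcal G$ be the event that $\max_j|M_j|\le B-5\tau$. Since $B-5\tau\ge4\tau\sqrt{k\log(4T)}$, the maximal Azuma–Hoeffding inequality gives $\mathbb P(\mathcal G^c)\le2(4T)^{-3}$.

Let $X=\tilde G+v(s')-v(\phi(h))$. On $\mathcal G$, (3) shows that the block does not stop early and that
$$G\ge\Delta+3/T+M_k+b(h)-b(H_k).$$
On $\mathcal G$ the right side is at most $B$, so it also bounds $\tilde G$ from below. Hence $X\ge M_k+2/T$ on $\mathcal G$.

Always $|X|\le k+2\tau\le3T$ and $M_k\le3T^2$. Thus $X\ge M_k+2/T-7T^2\mathbf 1_{\mathcal G^c}$, which gives $\mathbb E_\pi X\ge1/T$.

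Let $\pi^*$ be the counterpart of $\pi$ in $\Pi_T$. The two block laws are within total variation distance $1/(6T^2)$, so replacing $\pi$ by $\pi^*$ changes $\mathbb EX$ by at most $1/T$. ∎

### A.3 The Weight Update

The next lemma applies to any finite set $\Theta$ indexing policies with Shtarkov sum at most $C$. Blocks last at most $k$ steps and may begin at arbitrary stopping times.

**Lemma 12.** *Let $\alpha\in(0,1]$, $\eta\le1/(4B)$ and $L\ge\log(|\Theta|/\delta)$. Start from uniform weights. Before block $n$, choose $q_n\in[0,1]^\Theta$ with $\sum_\theta w_\theta q_{n,\theta}=\alpha$. Draw a policy from $\nu=wq_n/\alpha$ and apply (2) with a score $Y_n\in[-2B,2B]$ determined by the past and the block's trajectory. Let $\mu_{n,\theta}$ be the conditional mean of $Y_n$ if the policy of $\theta$ is followed. For each $\theta$, with probability at least $1-2\delta$, for all $N$,*
$$\frac1\alpha\sum_{n\le N}q_{n,\theta}\,\mu_{n,\theta}-\sum_{n\le N}Y_n\le\frac{2L}{\alpha\eta}+36\eta B^2CN.$$

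**Proof.** Fix a block and condition on its past. Put $\ell=2B-Y\in[0,4B]$, $a_\theta=2\eta Bq_\theta$ and $x_\theta=\eta q_\theta I_\theta\ell$. The multiplier in (2) is $m_\theta=e^{a_\theta}/(1+x_\theta)$.

If $q_\theta>0$, then $\nu_\theta>0$ and $\mathbb E[I_\theta\ell]=2B-\mu_\theta$. In all cases, therefore, $\mathbb E[1/m_\theta]\le\exp(-\eta q_\theta\mu_\theta)$. By Ville's inequality for nonnegative supermartingales, with probability at least $1-\delta$, for all $N$,
$$\sum_{n\le N}\log m_{n,\theta}\ge\eta\sum_{n\le N}q_{n,\theta}\mu_{n,\theta}-\log(1/\delta).\tag4$$

Next we bound the normalizer $Z=\sum_\theta w_\theta m_\theta$. Since $e^a\le1+a+a^2$ on $[0,1]$,
$$m_\theta\le1-x_\theta+\frac{x_\theta^2}{1+x_\theta}+a_\theta+a_\theta^2.$$
Using $\sum_\theta\nu_\theta I_\theta=1$, we obtain
$$\log Z\le\alpha\big(\eta Y+4\eta^2B^2+\xi\big),\qquad\xi=\frac1\alpha\sum_\theta\frac{w_\theta x_\theta^2}{1+x_\theta}.\tag5$$
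Here $0\le\xi\le\eta\ell\le1$. Also $\xi\le16\eta^2B^2\sum_\theta\nu_\theta I_\theta^2\le16\eta^2B^2\max_\theta I_\theta$.

We claim that $\mathbb E\max_\theta I_\theta\le C$. Sample in advance an observation for every action sequence, which represents the environment as a random tree. Given the tree, the expectation is at most $\sum_\omega\max_\theta p_\theta(\omega)$, summed over the prefix-free set of stopped trajectories. Each term is at most the corresponding sum over its extensions to length $k$. This proves the claim.

Since $e^\xi\le1+2\xi$, we have $\mathbb Ee^\xi\le\exp(32\eta^2B^2C)$. By Ville's inequality again, with probability at least $1-\delta$, for all $N$,
$$\sum_{n\le N}\xi_n\le32\eta^2B^2CN+\log(1/\delta).\tag6$$

A weight never exceeds one, so $\sum_n\log m_{n,\theta}\le\log|\Theta|+\sum_n\log Z_n$. Substitute (4)–(6) and divide by $\alpha\eta$. ∎

### A.4 The Deficit of the Auction

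**Lemma 13.** *Let $g\in[0,\lambda^\circ]$. From any starting history, with probability at least $1-T^{-2}$, the deficit of Algorithm 1 is at most $D$ throughout its first $T$ steps.*

**Proof.** Let $s_n,V_n,y_n$ be the state, table and price at the start of block $n$.

*Scores are bounded.* Every bid is at most $V_n(s_n)$ and lies within $2\tau$ of $\min_xV_n(x)$. The price is a bid. Hence the table never increases, any two bids differ by at most $4\tau$, and $V_n(s_{n+1})-y_n\ge-2\tau$. Since $-B-1\le\tilde G_n\le B$ and $B\ge9\tau$, we have $|Y_n|\le2B$.

*Underpricing rewards the correct hypothesis.* For $\theta^*=(\pi^*,v)$, define
$$o_n=\max_x\big(v(x)-V_n(x)\big),\qquad c_n=v(s_n)-o_n,\qquad e_n=\max\{c_n-y_n,0\}.$$
Step 6 gives $o_{n+1}=o_n+e_n$, and $o_1\le2\tau$. Moreover,
$$V_n(s_{n+1})-y_n\ge v(s_{n+1})-v(s_n)+c_n-y_n.$$
The right side is at most $6\tau$, so the inequality survives the truncation in Step 4. Lemma 11 then gives $\mu_{n,\theta^*}\ge c_n-y_n$. By Step 2, $q_{n,\theta^*}\mu_{n,\theta^*}\ge e_n$.

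Take $\delta=1/(2T^2)$. Since $|\Theta|\le|\Pi_T|(3T^2)^S$, Lemma 12 applies. Put $\zeta=36\eta B^2C\le B/2$. With probability at least $1-T^{-2}$, for all $N$,
$$2S\sum_{n\le N}e_n-\sum_{n\le N}Y_n\le4SL/\eta+\zeta N.\tag7$$

*The table telescopes.* Let $d_n=V_n(s_n)-y_n\ge0$. Since $V_n\le V_{n+1}+d_n$,
$$Y_n\le\tilde G_n+V_{n+1}(s_{n+1})-V_n(s_n)+2d_n.$$
We have $V_1=0$ and $-o_{N+1}\le V_{N+1}\le0$. Therefore
$$\sum_{n\le N}d_n=-\sum_xV_{N+1}(x)\le S\Big(2\tau+\sum_{n\le N}e_n\Big).$$
Summing the bound on $Y_n$ and using (7) gives
$$-\sum_{n\le N}\tilde G_n\le4S\tau+2S\sum_{n\le N}e_n-\sum_{n\le N}Y_n\le E+\zeta N,\qquad E=5SL/\eta.\tag8$$

*There are few blocks.* Suppose $N$ blocks are completed by some time up to $T$. At most $T/k$ have full length, and these have $\tilde G\le B$. The others have $\tilde G<-B$. So (8) implies $B(N-2T/k)\le E+BN/2$, that is, $N\le4T/k+2E/B$. Hence $\zeta N\le4\zeta T/k+E$.

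An unfinished block adds at most $B$ to the deficit, and $G_n\ge\tilde G_n$. The deficit is therefore at most $2E+4\zeta T/k+B\le D$. ∎

### A.5 The Search, and the Proof of Theorem 3

**Lemma 14.** *Let $\lambda^\circ\in[0,1]$ and let $D$ be a positive integer. Suppose the routine called by Algorithm 2 satisfies the conclusion of Lemma 13 for every $g\in[0,\lambda^\circ]$. Then, for every $n\le T$,*
$$\mathbb E\sum_{t<n}(\lambda^\circ-R_{t+1})\le12D\log_2(4T).$$

**Proof.** There are at most $T$ trials. Except on an event of probability at most $1/T$, which contributes at most $1$, no trial with $g\le\lambda^\circ$ fails. Off that event, $U\ge\lambda^\circ$ throughout.

A trial with $j=0$ has $g=0$ and cannot fail. So $j\ge0$, and failures never outnumber successes. A success takes at least $2^j$ steps, so $j\le1+\log_2T$ throughout.

Let $x=2^j(U-\lambda^\circ)\ge0$ at the start of a trial. The sum of $\lambda^\circ-R_{t+1}$ over the trial is at most:

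- $D+1\le2D$ if it fails;
- $D+2^jD(\lambda^\circ-U+2^{-j})=D(2-x)$ if it succeeds;
- $2D$ if it is unfinished.

The total is thus at most $2D+D\sum_{\text{successes}}(4-x)$.

Consider $\Psi=\log_2(U-\lambda^\circ+2^{-j})$. A failure leaves it unchanged. A success lowers it by
$$\log_2\Big(1+\frac1{2x+1}\Big)\ge\frac1{2x+1}\ge\frac{4-x}{11}.$$
Initially $\Psi\le1$, and always $\Psi\ge-1-\log_2T$. Hence $\sum_{\text{successes}}(4-x)\le11\log_2(4T)$. The lemma follows because $\log_2(4T)\ge3$. ∎

Our choice of $\eta$ gives $D\le cB\big(SLC+\sqrt{SLCT/k}\big)$. Theorem 3 now follows from Lemmas 13 and 14 and the definition of $\lambda^\circ$. Its last assertion uses Lemma 1. ∎

### A.6 Proof of Corollary 4

Epochs with $t^\beta<\tau_\pi$ have total length at most $2\tau_\pi^{1/\beta}$. Those with $t^{1-4\beta}<C_1$ have total length at most $2A^2$.

In any other epoch, $k=\kappa(t)$ satisfies $k^2C_k\le t^{1-4\beta}$. Both $t^\beta\sqrt{C_kt}$ and $t^\beta C_k\sqrt k$ are then at most $t^{1-\beta}/k$. By Theorem 3, the regret of the epoch is at most
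$$\big(\Delta_\pi t+cSL\log^{3/2}(t)\,t^{1-\beta}\big)/\kappa(t).$$
Maximality of $\kappa(t)$ and monotonicity of $C_k$ give $\kappa(t')\le(\kappa(t)+1)\sqrt{t'/t}$ for $t'\ge t$. Every epoch begun before time $T$ has $t\le2T$, so $1/\kappa(t)\le2\sqrt{2T/t}\,/\kappa(T)$. Summing the resulting geometric series proves the corollary. ∎

### A.7 Proof of Theorem 5

Let $\Theta$ be the set of plans, so that $\log|\Theta|\le kS^k\log A$. Put
$$B=k+\tau,\qquad C=A^k,\qquad L=\log(2T^3|\Theta|^2),\qquad m=\lceil T^{2/3}\rceil,$$
$$\eta=B^{-1}\min\Big\{\tfrac14,\sqrt{L/(Cm)}\Big\},\qquad\Lambda=2L/\eta+36\eta B^2Cm.$$

Let $b$ come from Lemma 1, and let $v(s)=\inf_{h:\phi(h)=s}b(h)$. Put $\lambda^\circ=\lambda_\pi-\Delta_\pi/k$, which we may assume is nonnegative. For $g\le\lambda^\circ$, summing (1) over a block gives $\mathbb E_\pi[G+v(s')]\ge v(s)$.

Apply Lemma 12 with $\alpha=1$ and $\delta=1/(2T^3|\Theta|)$ to every plan and stage. With probability at least $1-T^{-2}$, each completed stage has $\sum Y+\Lambda\ge\sum_n\mu_{n,\theta}$ for all $\theta$.

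Over a block, $\pi$ is a fixed mixture of plans, obtained by drawing an action in advance for each state sequence. So if $V\ge v$ throughout a stage at $s$, averaging over that mixture gives $\sum Y+\Lambda\ge mv(s)$. By induction, $V\ge v\ge0$ at all times, and the maximum with $0$ in Step 3 has no effect.

The deficit over completed blocks equals
$$\sum_n\big(V_n(s_n)-Y_n\big)+\sum_n\big(V_n(s_{n+1})-V_n(s_n)\big).$$
The entries of $V$ decrease by at most $2\tau S$ in total, which bounds the second sum. A completed stage that lowers its entry by $d'$ contributes at most $md'+\Lambda$ to the first sum. Unfinished stages contribute at most $Sm(k+2\tau)$, and an unfinished block adds at most $k$. We may therefore take
$$D=\big\lceil2\tau S(m+1)+T\Lambda/m+Sm(k+2\tau)+k\big\rceil.$$
Since $\Lambda\le8BL+38B\sqrt{LCm}$, we have $D\le ck(k+\tau)(SA)^kT^{2/3}\log T$. Lemma 14 gives the regret bound.

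It remains to bound the computation. Up to a common factor, (2) multiplies all plans consistent with the observed sequence $(s_1,a_1,\dots,s_k,a_k)$ by one number. For each such sequence, store the product $W$ of the numbers applied to it. For a prefix $x=(s_1,a_1,\dots,s_j)$, define
$$W(x)=\sum_aW(x,a),\qquad W(x,a)=\prod_{s'}W(x,a,s')\quad(j<k).$$
Given an action, the subplans for different next states are independent. Choosing $a$ with probability $W(x,a)/W(x)$ thus has the same law as following a sampled plan. The product of these probabilities along the block is the denominator of $I_\theta$. The recursion has $O(k(SA)^k)$ terms. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 6

Let $z=\min\{1/4,\ \Delta/(4k),\ \sqrt{M/T}/8\}$. After one idle step, time is divided into cycles of length $2k$. In the first half of each cycle, contexts follow the code's tree. In the second half they are fixed arbitrarily.

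In environment $0$, all rewards are Bernoulli$(1/2)$. Environment $i\ge1$ differs in one respect. If the actions in the first half of a cycle lie in $F_i$, rewards in the second half are Bernoulli$(1/2+z)$.

Let $P_i\ge3/4$ be the probability that $\pi_i$ produces a sequence in $F_i$. In environment $i$, $\lambda_{\pi_i}=1/2+P_iz/2$. From any history, a window of time consists of an initial piece of at most one cycle, some complete cycles, and a final piece. Under $\pi_i$, the expected sum of $R-\lambda_{\pi_i}$ is zero on each complete cycle and at most $kz$ in absolute value on each piece. Hence $\tau_{\pi_i}\le2kz\le\Delta/2\le\tau$. By Lemma 1, $\Delta_{\pi_i}\le\Delta$ for every $\phi$.

Fix an agent. Let $N_i$ count the steps before $T$ that lie in a second half preceded by a sequence in $F_i$. The sets $F_i$ are disjoint, so $\sum_iN_i\le T/2$. Some $i$ therefore has $\mathbb E_0N_i\le T/(2M)$.

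The relative entropy from Bernoulli$(1/2)$ to Bernoulli$(1/2+z)$ is at most $4z^2$. By the chain rule and Pinsker's inequality, the laws of $H_T$ in environments $0$ and $i$ are within total variation distance $z\sqrt{T/M}\le1/8$. Thus $\mathbb E_iN_i\le T/4+T/16$, and
$$\mathrm{Regret}_{\pi_i}(T)=z\big(P_iT/2-\mathbb E_iN_i\big)\ge zT/16.\qquad∎$$

### B.2 Proof of Theorem 7

Label the states $0,\dots,S-1$, with initial state $0$. State $s<k-1$ moves to $s+1$, and every other state moves to $0$.

Fix a password $(a_0,\dots,a_{k-1})$. The reward is Bernoulli$(\Delta)$ when the last $k$ state–action pairs are $(0,a_0),\dots,(k-1,a_{k-1})$, and zero otherwise. Let $\pi$ play $a_s$ in state $s<k$. Then $\lambda_\pi=\Delta/k$, and splitting windows as in B.1 gives $\tau_\pi\le2\Delta\le\tau$. From two histories with the same state, expected rewards under $\pi$ differ only at the first possible payment. So $\Delta_\pi\le\Delta$.

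Draw the password uniformly. Until the agent enters it, the interaction coincides with that in an environment that never pays. At most $T/k$ cycles are completed, so the password is entered with probability at most $T/(kA^k)\le1/k$. The expected total reward is then at most $\Delta T/k^2$. For some password, regret is at least
$$\Delta T(k-1)/k^2\ge\Delta T/(k+2).\qquad∎$$

### B.3 Proofs of Corollaries 8–10

**Corollary 8.** A tree attaining $C_k$ gives a $(k,C_k)$-code in which each $F_i$ is a single sequence, and $C_k\ge2$. Take $k=\lfloor\Delta/(256\epsilon)\rfloor$. Theorem 6 gives $\mathfrak R(T)>\epsilon T$ whenever $T<C_k/(128\epsilon)^2$.

For the upper bound, apply Theorem 3 with $k=\lceil2\Delta/\epsilon\rceil\le5\tau/\epsilon$ and $C=C_k$. Then $\Delta/k\le\epsilon/2$. Since $\log C_k\le\log|\Pi|$, we have $\Gamma\le\epsilon T/2$ for all $T$ beyond the stated bound. ∎

**Corollary 9.** Apply Theorem 7 with $k=\lceil\Delta/\epsilon\rceil-3$. Then $k+2<\Delta/\epsilon$, so $T_\epsilon>A^k$.

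For the upper bound, apply Theorem 3 with $k=\lceil\Delta/\epsilon\rceil+1$ and $C=A^k\le A^{\Delta/\epsilon+2}$. Then $\Delta/k\le\epsilon-\epsilon^2/2$. Also $\Gamma\le\epsilon^2T/2$ once $T\ge A^k\,\mathrm{poly}(S,A,\tau,1/\epsilon)$. ∎

**Corollary 10.** We use the following result of Krichevsky and Trofimov (1981). There are a constant $c_A\ge1$ and a sequential probability assignment $P$ on $\mathcal A$ such that, for every $n\ge1$, every sequence and every distribution $p$,
$$\prod_{i\le n}p(a_i)\le c_A\,n^{(A-1)/2}P(a_1,\dots,a_n).$$
Running one copy of $P$ for each state defines a probability distribution on $\mathcal A^k$ along any tree. Hence $C_k\le c_A^Sk^{d/2}$. Apply Theorem 3 with $k=\lceil T^{2/(d+4)}\rceil$. The terms $T/k$ and $\sqrt{C_kT}$ are $O(T^{(d+2)/(d+4)})$, the term $C_k\sqrt k$ is $O(T^{(d+1)/(d+4)})$, and $L=O(\log T)$. This gives the upper bound.

For the lower bound, let $n=\lceil T^{2/(d+4)}\rceil$ and $k=Sn$. Let the tree present each state $n$ times, regardless of the actions. Put $r=\sqrt{\log(8SA)/(2n)}$. Consider the policies whose first $A-1$ probabilities at each state are multiples of $2r$ in $[0,1/A]$. Their number is $M\ge(2rA)^{-d}=\Omega(n^{d/2})$.

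Let $F_i$ contain the action sequences whose empirical frequencies at every state differ from those of $\pi_i$ by less than $r$ in each coordinate. These sets are disjoint. By Hoeffding's inequality, $\pi_i$ misses $F_i$ with probability at most $2SAe^{-2nr^2}=1/4$. This is a $(k,M)$-code. Both $\Delta T/k$ and $\sqrt{MT}$ are $\Omega(T^{(d+2)/(d+4)})$, so Theorem 6 completes the proof. ∎
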